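\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Long Optimal Roads on Periodic Terrain: Curved Limit Shapes Caused by Delivery Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the shape of a long road that minimizes the cost of construction together with the cost of delivering materials along the part already built. The relief and the prices are assumed to be smooth and doubly periodic, the delivery price is positive, and a road may be any Lipschitz curve. Shortest paths in such a medium look straight from afar. We show that optimal roads behave differently. After rescaling they converge to a unique limit curve, which is given by a convex duality formula. On flat terrain with any nonconstant delivery price, this curve is a segment only for a closed set of directions of Hausdorff dimension zero, and only for finitely many directions if the price is a trigonometric polynomial. On any periodic relief with a generic delivery price, the straight directions are nowhere dense. We also determine the possible limit curves up to an arbitrarily small error. Each of them advances monotonically in some direction, and on any periodic relief every curve with this property is approximated by the limit curve for a suitable periodic delivery price.
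\end{abstract}

\subsection*{Keywords}
road alignment; delivery cost; calculus of variations; periodic homogenization; stable norm; small divisors; principle of optimality

\subsection*{MSC} 49J45, 49L20, 35B27, 53C22

\section{Introduction}

The builder of a road, a railway or a pipeline in an undeveloped region often has only one supply line, namely the finished part of the structure. Each new metre then costs more the farther it lies from the base along the route. Abbasov and Sharlay \cite{AS21,AS23} expressed this effect by an integral cost functional and studied the integro-differential equation for its extremals. Abbasov and Gorbunova \cite{AG} extended the model to a terrain with relief and proposed a dynamic programming method for it.

In both numerical examples of \cite{AG} the data are doubly periodic, and the end points are less than one period apart in each coordinate. It is natural to ask what the optimal road looks like when they are many periods apart. If only the construction cost is counted, the answer is classical. The road is a minimal geodesic of a periodic metric, and by the results of Hedlund and Bangert \cite{Hed,B90,B94} it becomes a straight segment after rescaling. One may expect the same with delivery costs, since on a large scale no part of a periodic landscape is cheaper than another.

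We show that this expectation is wrong. A detour near the base lengthens all later deliveries, so at first the road keeps short and ignores the delivery price. Near the end the opposite is true. The road thus responds to different features of the same periodic pattern at different stages of construction, and its average direction changes. We prove that on flat terrain every smooth, positive, nonconstant periodic delivery price bends the road, for all directions outside a closed set of Hausdorff dimension zero. In the curved directions, a long optimal road has an initial part that is not optimal, by a factor bounded away from one. Hence the principle of optimality in the form invoked in \cite{AG} fails at the leading order in our class of curves. We also prove that, on any smooth periodic relief, a suitable periodic price makes the rescaled road follow the graph of a prescribed continuous function as closely as desired.

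The limit of the minimal cost is a problem of a familiar type. With arc length as time, it is a homogenization problem for a Hamilton--Jacobi equation with a slow variable \cite{LPV,HJ}, and our formula for it is a version of Hopf's formula \cite{H65}. We derive it directly, because we need convergence of the roads and uniqueness of their limit. The contribution of this paper is the geometry of that limit.

The closest earlier results concern the stable norm, or the effective Hamiltonian, of a single medium. A smooth metric on the two-torus with a Euclidean stable norm is flat \cite{B94,H48}; see \cite{FLS,MNS} for recent work on such rigidity. In our problem this statement only excludes the possibility that \emph{all} directions are straight. Luo, Tran and Yu \cite{LTY} and Jing, Tran and Yu \cite{JTY17} expanded effective Hamiltonians at Diophantine directions in order to solve inverse problems. We use their method, but expand in the direction as well, and find a mixed coefficient of the fourth order which is always positive. Its sign makes the Diophantine straight directions isolated. Networks of cheap corridors go back to Hedlund \cite{Hed} and were used to prescribe stable norms and effective fronts in \cite{MPS,JTY19}. We give each corridor a length and a price independently, which lets us prescribe the order in which the road uses the corridors.

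Sect.~2 states the problem and Sect.~3 describes the averaging scheme. Convergence to the limit road is proved in Sect.~4, and its bending is studied in Sect.~5. Roads of prescribed shape are constructed in Sect.~6. Sect.~7 contains two examples.

\section{Problem statement and notation}

Let $\Lambda\subset\R^2$ be a lattice and $\T=\R^2/\Lambda$. Points of the plane are written as $r=(x,y)$. Throughout the paper the landscape is described by three functions in $C^\infty(\T)$:
\begin{itemize}
\item the altitude $\varphi$;
\item the delivery price $\alpha>0$, with minimum $\alpha_-$ and maximum $\alpha_+$;
\item the construction price $\beta\ge0$.
\end{itemize}
Lengths on the terrain are measured by
$$|\xi|_r=\sqrt{|\xi|^2+\ip{\nabla\varphi(r)}{\xi}^2},$$
and $|\cdot|_r^*$ is the dual norm. A \emph{road} is a Lipschitz curve $\gamma\colon[0,L]\to\R^2$ parametrized by this length. Its cost is
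\begin{equation}\label{J}
J(\gamma)=\int_0^L\bigl(s\,\alpha(\gamma(s))+\beta(\gamma(s))\bigr)\,ds .
\end{equation}
For the graph of a function $y(x)$ this is the functional of \cite{AG}. We do not require roads to be graphs. Denote by $m(r)$ the infimum of $J$ over the roads from $0$ to $r$.

Let $R_j\to\infty$ and $r_j/R_j\to v\ne0$. Roads $\gamma_j$ from $0$ to $r_j$ are called \emph{asymptotically optimal} if $J(\gamma_j)/m(r_j)\to1$. We extend each road by a constant beyond its end. The problem is to describe the limit of the rescaled roads
\begin{equation}\label{resc}
s\mapsto \gamma_j(R_js)/R_j,\qquad s\ge0 .
\end{equation}

A road whose displacement $\gamma(L)-\gamma(0)$ belongs to $\Lambda$ is called a \emph{loop}, since it is closed on $\T$. We use the following classical facts \cite{Hed,B90,B94}, which are also collected in \cite[Sect.~1]{MPS}.

\begin{theorem*}[Hedlund, Bangert]
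For every positive $\omega\in C^\infty(\T)$ there is a norm $N_\omega$ on $\R^2$, the stable norm, whose value at each $\lambda\in\Lambda$ is the minimum of $\int\omega\,ds$ over the loops with displacement $\lambda$. If $\lambda$ is primitive, the minimum is attained on a simple closed curve in $\T$. The unit circle of $N_\omega$ contains no segments.
\end{theorem*}

\section{Averaging scheme}

To a road $\gamma$ with any starting point we assign the triple
$$Z(\gamma)=(w,\ell,a)=\Bigl(\gamma(L)-\gamma(0),\ L,\ \int_0^L\alpha(\gamma(s))\,ds\Bigr)\in\R^2\times\R\times\R .$$
Let $\cZ$ be the closed convex cone generated by the triples of loops. On $\cZ$ we have $|w|\le\ell$ and $\alpha_-\ell\le a\le\alpha_+\ell$. So the convex set $\cZ_1=\{(w,\ell,a)\in\cZ\mid\ell\le1\}$ is compact. The cone has two properties.
\begin{itemize}
\item[(P1)] The distance from $Z(\gamma)$ to $\cZ$ is bounded uniformly over all roads.
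\item[(P2)] For each $z\in\cZ$ there are roads, with arbitrarily prescribed starting points, whose triples are $Rz+o(R)$ as $R\to\infty$.
\end{itemize}
Indeed, any two points of $\T$ can be joined by an arc of bounded length. Closing $\gamma$ by such an arc gives (P1). For (P2), approximate $z$ by a finite sum $\sum t_iZ(\gamma_i)$, where $t_i\ge0$ and the $\gamma_i$ are loops. Follow $\gamma_i$ on the torus $\lfloor Rt_i\rfloor$ times, use arcs of bounded length to reach each loop in turn, and lift the result to the plane. It remains to let the approximation improve sufficiently slowly with $R$.

For $p,w\in\R^2$ and $s\ge0$ put
\begin{equation}\label{h}
h(p,s)=\max_{(w,\ell,a)\in\cZ_1}\bigl(\ip pw-sa\bigr),\qquad
E(w)=\min\{a\mid (w,\ell,a)\in\cZ_1\},
\end{equation}
where $\min\emptyset=+\infty$. The function $h$ is nonnegative, convex and positively homogeneous in $(p,s)$, and it is $1$-Lipschitz in $p$. For $s>0$ the function $h(\cdot,s)$ is conjugate to the closed convex function $sE$. Therefore \cite[Theorem~23.5]{Rock}
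\begin{equation}\label{gap}
G(p,w,s):=sE(w)+h(p,s)-\ip pw\ge0,
\end{equation}
with equality exactly when $w$ belongs to the subdifferential $\partial_ph(p,s)$.

Let $c\ge0$ and $s>0$. By (\ref{h}), the inequality $h(p,s)\le c$ holds if and only if $\ip pw\le c\ell+sa$ for every loop. In terms of stable norms,
\begin{equation}\label{level}
h(p,s)\le c\iff \ip pw\le N_{c+s\alpha}(w)\ \text{ for all }w\in\R^2 .
\end{equation}
Taking $c=0$, we see that $h(p,s)>0$ if and only if $s<L_p$, where
$$L_p=\max_{w\ne0}\ip pw/N_\alpha(w).$$

The first lemma is the usual comparison principle for effective Hamiltonians.

\begin{lemma}\label{test}
Let $\chi\in C^\infty(\T)$, $s>0$ and $F(r)=|p+\nabla\chi(r)|_r^*-s\alpha(r)$. Then $h(p,s)\le\max\{0,\max F\}$. If $\varphi\equiv0$ and $p+\nabla\chi$ does not vanish, then also $h(p,s)\ge\min F$.
\end{lemma}

\begin{proof}
Put $c=\max\{0,\max F\}$. For a loop,
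$$\ip pw=\int\ip{p+\nabla\chi}{\dot\gamma}\le c\ell+sa,$$
which proves the first inequality. For the second, take an integral curve of length $R$ of the unit field directed along $p+\nabla\chi$. Its triple satisfies $\ip pw-sa\ge R\min F-2\max|\chi|$. By (P1), the limit points of the triples divided by $R$ lie in $\cZ_1$.
\end{proof}

The second lemma determines the direction in which the road will move.

\begin{lemma}\label{dir}
Let $p\ne0$, $0<s<L_p$ and $c=h(p,s)$. The ratio $\ip pw/N_{c+s\alpha}(w)$ is maximal at exactly one unit vector $\nu(p,s)$, which depends continuously on $(p,s)$. Every $w\in\partial_ph(p,s)$ is a positive multiple of $\nu(p,s)$ and satisfies
\begin{equation}\label{sub}
\ip pw\ge c>0,\qquad (w,1,E(w))\in\cZ .
\end{equation}
For fixed $p$, the gradient $\nabla_ph(p,s)$ exists for all but countably many $s>0$.
\end{lemma}

\begin{proof}
The maximizer is unique because the unit circle of the stable norm contains no segments. Let $w\in\partial_ph(p,s)$ and choose $(w,\ell,a)\in\cZ_1$ with $a=E(w)$. Then
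$$\ip pw=c+sa\ge c\ell+sa\ge N_{c+s\alpha}(w)\ge\ip pw .$$
The second inequality holds for loops and hence on $\cZ$, and the third follows from (\ref{level}). So all these quantities are equal. This gives $\ell=1$ and (\ref{sub}), and shows that $w$ maximizes the ratio.

If $(p_j,s_j)\to(p,s)$ and $w_j\in\partial_ph(p_j,s_j)$, then $|w_j|\le1$ and all limit points of $w_j$ lie in $\partial_ph(p,s)$. Hence $\nu$ is continuous.

We have $h(p,t)\ge\ip pw-ta$ for all $t\ge0$, with equality at $t=s$. The convex function $h(p,\cdot)$ is differentiable outside a countable set. If it is differentiable at $s$, then $a=-\partial_sh(p,s)$. Thus both $\ip pw=c+sa$ and the direction of $w$ are determined, and the subdifferential is a single point. Finally, for $s>L_p$ the function $h$ vanishes near $(p,s)$.
\end{proof}

\section{Existence of the limit road and convergence of optimal roads}

For $p\ne0$ define
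\begin{equation}\label{Gamma}
\Gamma^p(s)=\int_0^s\nabla_ph(p,t)\,dt,\qquad \cA(p)=\int_0^\infty h(p,s)\,ds,
\end{equation}
and put $\cA(0)=0$. The curve $\Gamma^p$ is constant for $s\ge L_p$, and $\Gamma^{tp}(ts)=t\Gamma^p(s)$ for $t>0$. The function $\cA$ is convex, homogeneous of degree two and positive away from the origin. By Lemma~\ref{dir} and dominated convergence it is differentiable, hence of class $C^1$, and $\nabla\cA(p)=\Gamma^p(L_p)$. Consequently, for $v\ne0$ the maximum
$$\bar J(v)=\max_p\bigl(\ip pv-\cA(p)\bigr)>0$$
is attained, and for each maximizer $p$ the curve $\Gamma^p$ ends at $v$.

Consider the $1$-Lipschitz curves $\Gamma\colon[0,\infty)\to\R^2$ that start at $0$ and equal $v$ for large $s$. For every such curve and every $p$, definition (\ref{gap}) gives
\begin{equation}\label{I}
I(\Gamma):=\int_0^\infty sE(\dot\Gamma(s))\,ds=\ip pv-\cA(p)+\int_0^\infty G(p,\dot\Gamma(s),s)\,ds .
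\end{equation}
Take for $p$ a maximizer. It follows that $\min I=\bar J(v)$ and that $\Gamma^p$ is the only minimizer of $I$. In particular, it does not depend on the choice of $p$. We denote it by $\Gamma_v$ and call it the \emph{limit road}. It does not depend on $\beta$.

\begin{theorem}\label{conv}
Let $R_j\to\infty$ and $r_j/R_j\to v\ne0$. Then $m(r_j)/R_j^2\to\bar J(v)$. For any asymptotically optimal roads $\gamma_j$ from $0$ to $r_j$, the curves (\ref{resc}) converge uniformly to $\Gamma_v$.
\end{theorem}

\begin{proof}
Let $\Gamma_v=\Gamma^p$ and $\tau=L_p/n$. By (\ref{sub}),
$$z_i=(w_i,\tau,a_i)=\int_{(i-1)\tau}^{i\tau}\bigl(\dot\Gamma_v,1,E(\dot\Gamma_v)\bigr)\,ds\in\cZ,\qquad i=1,\dots,n .$$
Using (P2), lay consecutively roads with triples $R_jz_i+o(R_j)$, and then reach $r_j$ by an arc of length $o(R_j)$. The term with $\beta$ contributes $O(R_j)$ to the cost. Therefore
$$\limsup_{j\to\infty}\frac{m(r_j)}{R_j^2}\le\sum_{i=1}^ni\tau a_i\le I(\Gamma_v)+\tau L_p\alpha_+ .$$
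Letting $n\to\infty$, we find that the upper limit is at most $\bar J(v)$.

Now let $\gamma_j$ be asymptotically optimal. Since $J\ge\alpha_-L^2/2$, their lengths are $O(R_j)$. The functions
$$(\Gamma_j,\ell_j,A_j)(s)=R_j^{-1}Z\bigl(\gamma_j|_{[0,R_js]}\bigr),$$
which stop changing at the end of the road, are uniformly Lipschitz and are constant outside a common bounded interval. By the Arzel\`a--Ascoli theorem, every subsequence has a further subsequence converging uniformly to some $(\Gamma,\ell,A)$. By (P1), the increments of the limit lie in $\cZ$. Also $\dot\ell\le1$, so its derivative lies in $\cZ_1$ almost everywhere, and $\dot A\ge E(\dot\Gamma)$. Integration by parts justifies the passage to the limit in
$$\frac{J(\gamma_j)}{R_j^2}\ge\int_0^\infty s\,dA_j\longrightarrow\int_0^\infty s\,dA\ge I(\Gamma)\ge\bar J(v).$$
Together with the upper bound this yields $m(r_j)/R_j^2\to\bar J(v)$ and $I(\Gamma)=\bar J(v)$. Thus $\Gamma=\Gamma_v$ for every such subsequence.
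\end{proof}

\section{Bending of the limit road}

We call a unit vector $v$ a \emph{straight direction} if $\Gamma_v$ lies on the line $\R v$, and denote the set of straight directions by $\Sigma$. If $\Gamma_v=\Gamma^p$, then by Lemma~\ref{dir}
\begin{equation}\label{crit}
v\in\Sigma\iff\nu(p,s)=v\ \text{ for all }0<s<L_p .
\end{equation}
For constant $\alpha$ the norms $N_{c+s\alpha}$ are proportional to each other, so all directions are straight.

The set $\Sigma$ is always closed. Indeed, let $v_j\in\Sigma$, $v_j\to v$ and $v_j=\nabla\cA(p_j)$. Euler's identity $\ip{p_j}{v_j}=2\cA(p_j)$ shows that the $p_j$ are bounded. A limit point $p$ satisfies $\nabla\cA(p)=v$, so $p\neq0$, and (\ref{crit}) passes to the limit by continuity of $\nu$ and $L_p$.

\subsection{Flat terrain}

In this subsection $\varphi\equiv0$. Put $e_\theta=(\cos\theta,\sin\theta)$ and $e_\theta^\perp=(-\sin\theta,\cos\theta)$.

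Lemma~\ref{test} with $\chi=0$ gives $h(e_\theta,s)\ge1-s\alpha_+$. So for $0<s<1/\alpha_+$ and $w\in\partial_ph(e_\theta,s)$ we have, by (\ref{sub}),
\begin{equation}\label{start}
1-s\alpha_+\le\ip w{e_\theta}\le|w|\le1 .
\end{equation}
By homogeneity, $\nu(p,s)\to p/|p|$ as $s\to0$. In other words, $p$ points in the direction in which $\Gamma^p$ leaves the base. Now (\ref{crit}) shows that
\begin{equation}\label{flat}
e_\theta\in\Sigma\ \Longrightarrow\ \ip w{e_\theta^\perp}=0\quad\text{for all }w\in\partial_ph(e_\theta,s),\ \ 0<s<1/\alpha_+ .
\end{equation}

Write $\alpha(r)=\sum_{k\in\Lambda^*}\hat\alpha_ke^{i\ip kr}$, where $\Lambda^*=\{k\mid\ip k\Lambda\subset2\pi\mathbb Z\}$. The vectors $k\ne0$ with $\hat\alpha_k\ne0$ are called the frequencies of $\alpha$. The angle $\theta$ is \emph{Diophantine} if there are $c,\mu>0$ such that $|\ip k{e_\theta}|\ge c|k|^{-\mu}$ for all $k\in\Lambda^*\setminus\{0\}$. We say that $\theta$ is \emph{$M$-regular} in either of two cases:
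\begin{itemize}
\item $\theta$ is Diophantine;
\item $\alpha$ is a trigonometric polynomial, and no nonzero sum of at most $M$ of its frequencies, with repetitions allowed, is orthogonal to $e_\theta$.
\end{itemize}
For such $\theta$ put $T_k=T_k(\theta)=\ip k{e_\theta^\perp}/\ip k{e_\theta}$ and
\begin{equation}\label{KQ}
K(\theta)=\sum_k|\hat\alpha_k|^2\,T_k(1+T_k^2),\qquad
Q(\theta)=\sum_k|\hat\alpha_k|^2(1+T_k^2)(1+3T_k^2).
\end{equation}
The sums run over the frequencies. They converge absolutely because $\alpha$ is smooth. Note that $Q(\theta)>0$ unless $\alpha$ is constant.

The main result of this subsection rests on the following expansion.

\begin{lemma}\label{exp}
Let $\theta$ be $M$-regular, where $4\le M\le7$. There is a number $B$ such that, as $\rho=s+|\eta|\to0$ with $s>0$,
\begin{equation}\label{expansion}
\ip w{e^\perp_{\theta+\eta}}=-K(\theta)s^2+Q(\theta)s^2\eta+Bs^3+O\bigl(\rho^{(M+1)/2}\bigr)
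\end{equation}
uniformly in $w\in\partial_ph(e_{\theta+\eta},s)$.
\end{lemma}

\begin{proof}
Let $D_\eta$ and $D_\eta^\perp$ be the derivatives along $e_{\theta+\eta}$ and $e_{\theta+\eta}^\perp$, regarded as formal power series in $\eta$. We first solve the equation
\begin{equation}\label{cell}
\sqrt{(1+D_\eta\chi)^2+(D_\eta^\perp\chi)^2}-s\alpha=g
\end{equation}
formally, modulo $s^{M+1}$. The square root here is $|e_{\theta+\eta}+\nabla\chi|$. We look for
$$\chi=\sum_{j=1}^Ms^j\chi_j,\qquad g=1+\sum_{j=1}^Ms^jg_j,$$
where $\chi_j$ and $g_j$ are formal series in $\eta$. The coefficients of $\chi_j$ are real smooth functions on $\T$ with zero mean, and those of $g_j$ are real numbers.

If $\theta$ is Diophantine, division of the Fourier coefficients by $i\ip k{e_\theta}$ shows that $D_0$ is invertible on smooth functions with zero mean. Hence $D_\eta$ is invertible on formal series with such coefficients. The terms of order $s^j$ in (\ref{cell}) give
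$$D_\eta\chi_j+P_j=g_j,$$
where $P_1=-\alpha$ and, for $j\ge2$, $P_j$ is a polynomial in $D_\eta\chi_i$ and $D_\eta^\perp\chi_i$ with $i<j$. We take $g_j$ to be the mean of $P_j$ over $\T$ and solve for $\chi_j$. In the polynomial case, induction shows that $P_j$ and $\chi_j$ contain only harmonics that are sums of at most $j$ frequencies. So the same construction works for $j\le M$.

In particular $g_1=-\hat\alpha_0$ does not depend on $\eta$, and $D_\eta\chi_1=\alpha-\hat\alpha_0$. The $k$-th Fourier coefficient of $D_\eta^\perp\chi_1$ is therefore the Taylor series of $\hat\alpha_kT_k(\theta+\eta)$. Since $P_2=\frac12(D_\eta^\perp\chi_1)^2$, Parseval's identity, applied at each power of $\eta$, gives
$$g_2(\eta)=\frac12\sum_k|\hat\alpha_k|^2\,T_k(\theta+\eta)^2$$
as an identity of formal series. From $T_k'=-(1+T_k^2)$ we obtain
$$g_2'(0)=-K(\theta),\qquad g_2''(0)=Q(\theta).$$

Now discard from $\chi$ and $g$ all terms of total degree greater than $M$ in $(s,\eta)$, and keep the notation. Then $g$ is a polynomial, and with $B=g_3'(0)$ we have
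\begin{equation}\label{geta}
\partial_\eta g=-K(\theta)s^2+Q(\theta)s^2\eta+Bs^3+O(\rho^4).
\end{equation}
By Taylor's formula, (\ref{cell}) holds for actual small $s$ and $\eta$ with an error $O(\rho^{M+1})$, uniformly on $\T$. Moreover, $\nabla\chi=O(s)$ and $g=1+O(s)$. Both bounds of Lemma~\ref{test} thus apply, and
\begin{equation}\label{hg}
h(e_{\theta+\eta},s)=g(s,\eta)+O(\rho^{M+1}).
\end{equation}

It remains to pass from values to subgradients. Let $w\in\partial_ph(e_{\theta+\eta},s)$ and $|\delta|\le\rho$. Since $|w|\le1$,
$$h(e_{\theta+\eta+\delta},s)-h(e_{\theta+\eta},s)\ge\ip w{e_{\theta+\eta+\delta}-e_{\theta+\eta}}\ge\delta\ip w{e^\perp_{\theta+\eta}}-\frac{\delta^2}2 .$$
By (\ref{hg}), the left-hand side equals $\delta\,\partial_\eta g+O(\delta^2+\rho^{M+1})$. Taking $\delta=\pm\rho^{(M+1)/2}$ and using (\ref{geta}), we arrive at (\ref{expansion}).
\end{proof}

\begin{theorem}\label{main}
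Let $\varphi\equiv0$ and let $\alpha\in C^\infty(\T)$ be positive and nonconstant.
\begin{itemize}
\item[(a)] If $\theta$ is $4$-regular and $K(\theta)\ne0$, then $e_\theta\notin\Sigma$.
\item[(b)] Every Diophantine straight direction is an isolated point of $\Sigma$. The closed set $\Sigma$ has Hausdorff dimension zero.
\item[(c)] If $\alpha$ is a trigonometric polynomial, then $\Sigma$ is finite.
\end{itemize}
\end{theorem}

\begin{proof}
(a) If $e_\theta\in\Sigma$, then (\ref{flat}) and Lemma~\ref{exp} with $M=4$ and $\eta=0$ give $K(\theta)s^2=O(s^{5/2})$. So $K(\theta)=0$.

(b) Let $\theta$ be Diophantine and $e_\theta\in\Sigma$. We use Lemma~\ref{exp} with $M=7$. For $\eta=0$, relation (\ref{flat}) gives $-K(\theta)s^2+Bs^3=O(s^4)$, whence $K(\theta)=B=0$. Suppose that $e_{\theta+\eta}\in\Sigma$ for a sequence of nonzero $\eta$ tending to zero. Applying (\ref{flat}) to these directions with $s=|\eta|$, we get
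$$0=Q(\theta)\eta^3+O(\eta^4).$$
This contradicts $Q(\theta)>0$. So $e_\theta$ is isolated, and $\Sigma$ contains at most countably many Diophantine directions.

Let $k_1,k_2$ be a basis of $\Lambda^*$. If $\theta$ is not Diophantine, the ratio $\ip{k_1}{e_\theta}/\ip{k_2}{e_\theta}$ is infinite, rational or a Liouville number. Where it is finite, this ratio is a local diffeomorphism in $\theta$. The Liouville numbers have Hausdorff dimension zero \cite[Ch.~2]{Ox}, and (b) follows.

(c) All but finitely many directions are $4$-regular. The function $K$ is now a finite sum. It is smooth on the circle outside a finite set, and $K'=-Q<0$ there. Hence it has finitely many zeros, and (a) applies.
\end{proof}

\begin{remark}
For $4$-regular $\theta$, integration of (\ref{start}) and (\ref{expansion}) gives
$$\Gamma^{e_\theta}(s)=\bigl(s+O(s^2)\bigr)e_\theta-\Bigl(\tfrac13K(\theta)s^3+O(s^{7/2})\Bigr)e_\theta^\perp .$$
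Thus, if $K(\theta)\ne0$, the limit road with initial direction $e_\theta$ begins as a cubic parabola. Exceptional directions do occur. If $\alpha$ is symmetric about a line through the origin, the direction of this line is straight by Theorem~\ref{conv}, applied with $\beta=0$.
\end{remark}

Let us translate the result back to roads of finite length.

\begin{corollary}\label{bellman}
Let $\varphi\equiv0$ and let $v$ be a unit vector outside $\Sigma$. There are $\sigma,\delta>0$ such that, for all large $R$, every road $\gamma$ from $0$ to $Rv$ with $J(\gamma)\le(1+\delta)m(Rv)$ is longer than $\sigma R$ and satisfies
$$\operatorname{dist}\bigl(\gamma(\sigma R),\R v\bigr)\ge\delta R,\qquad
J\bigl(\gamma|_{[0,\sigma R]}\bigr)\ge(1+\delta)\,m\bigl(\gamma(\sigma R)\bigr).$$
\end{corollary}

\begin{proof}
Let $\Gamma_v=\Gamma^p$ and choose $\sigma$ with $u=\Gamma_v(\sigma)\notin\R v$. If no $\delta$ works, there are counterexamples $\gamma_j$ with $\delta=1/j$ and $R_j\to\infty$. They are asymptotically optimal, so $\gamma_j(\sigma R_j)/R_j\to u$ by Theorem~\ref{conv}. For large $j$ only the last inequality can therefore fail, which means that the initial parts are asymptotically optimal as well. By Theorem~\ref{conv}, the limit road $\Gamma_u=\Gamma^q$ coincides with $\Gamma^p$ on $[0,\sigma]$. Their initial directions are equal, so $q=tp$ with $t>0$. Then $u=\nabla\cA(tp)=tv$, a contradiction.
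\end{proof}

\subsection{Arbitrary relief}

Theorem~\ref{main} does not extend to all reliefs. Suppose that the torus is flat except for one tall narrow hill. Shortest noncontractible loops avoid the upper half of the hill, because it is shorter to go around its foot. Let $\alpha\ge1$ be equal to $1$ outside this upper half. Then $N_{c+s\alpha}=(c+s)N_1$, and all directions are straight. The next theorem shows that such prices are exceptional.

\begin{theorem}\label{generic}
Fix any $\varphi\in C^\infty(\T)$. For all $\alpha$ in a dense $G_\delta$ subset of the positive functions in $C^\infty(\T)$, the set $\Sigma$ is nowhere dense.
\end{theorem}

\begin{proof}
Let $v\in\Sigma$ and $\Gamma_v=\Gamma^p$. As $s$ runs over $(0,L_p)$, the ratio $t=h(p,s)/s$ takes all positive values. By (\ref{crit}), $v$ maximizes $\ip p\cdot/N_{\alpha+t}$ for every $t>0$. Hence
$$\nabla\log N_{\alpha+t}(v)=p/\ip pv$$
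whenever this gradient exists.

Suppose that $\Sigma$ contains an open arc. For any $t,t'>0$ the locally Lipschitz function $\log(N_{\alpha+t}/N_{\alpha+t'})$ then has zero gradient almost everywhere in the cone over the arc, and so is constant there. We have $N_{\alpha+t}\to N_\alpha$ as $t\to0$ and $N_{\alpha+t'}/t'\to N_1$ as $t'\to\infty$. Thus $N_\alpha/N_1$ is constant in the cone. In particular,
\begin{equation}\label{ratio}
\frac{N_\alpha(\lambda_1)}{N_1(\lambda_1)}=\frac{N_\alpha(\lambda_2)}{N_1(\lambda_2)}
\end{equation}
for some nonparallel primitive $\lambda_1,\lambda_2\in\Lambda$.

For a fixed pair $\lambda_1,\lambda_2$, condition (\ref{ratio}) defines a closed set of prices. Since $\Sigma$ is closed, by Baire's theorem it suffices to show that this set has empty interior. Let $\alpha$ belong to it, and let $C\subset\T$ be a simple closed curve realizing $N_\alpha(\lambda_1)$. Take a smooth $f\ge0$ with zero set $C$, and let $\varepsilon>0$. Then $N_{\alpha+\varepsilon f}(\lambda_1)=N_\alpha(\lambda_1)$. A loop realizing $N_{\alpha+\varepsilon f}(\lambda_2)$ cannot lie in $C$, so $N_{\alpha+\varepsilon f}(\lambda_2)>N_\alpha(\lambda_2)$. Therefore $\alpha+\varepsilon f$ violates (\ref{ratio}).
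\end{proof}

\section{Roads of prescribed shape}

Call a continuous curve \emph{monotone} if some linear function $\ip p\cdot$ strictly increases along it. By (\ref{sub}), every limit road $\Gamma^p$ is monotone on $[0,L_p]$. We now show that, up to an arbitrarily small error, there is no other restriction. The lattice and the relief are arbitrary and fixed.

\begin{lemma}\label{net}
Let $w_1,\dots,w_n$, $n\ge2$, be nonzero pairwise nonparallel vectors. Suppose that each is parallel to a vector of $\Lambda$ and that $\max_r|w_i|_r<1$. Let $a_1,\dots,a_n>0$. There is an increasing sequence of positive prices $\alpha_j\in C^\infty(\T)$ whose functions (\ref{h}) satisfy $E_j(w_i)\le a_i$ and
$$h_j(p,s)\downarrow h_\infty(p,s):=\max\Bigl\{0,\ \max_i\bigl(|\ip p{w_i}|-sa_i\bigr)\Bigr\}$$
for all $p\in\R^2$ and $s>0$.
\end{lemma}

\begin{proof}
Draw on $\T$ the closed straight lines through $0$ with directions $w_i$. They meet at finitely many points, which we call vertices, and these divide the lines into edges. An edge with displacement $tw_i$, $t>0$, has length less than $t$ on the terrain. Inside a small disc which meets no vertex and no other edge, replace a piece of this edge by a smooth oscillating simple arc, so that the length of the edge becomes exactly $t$. We use disjoint discs for different edges. This produces smooth simple closed curves $C_1,\dots,C_n$ which meet only at the vertices.

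Put $\alpha_\infty(r)=\min\{a_i\mid r\in C_i\}$, with the value $+\infty$ off the curves. This function is lower semicontinuous and bounded below by a positive number. So it is the pointwise limit of an increasing sequence of smooth positive functions $\alpha_j$. For the price $\alpha_j$, the loop $C_i$ with its two orientations has triples $(\pm\ell w_i,\ell,a)$, where $a\le\ell a_i$. Hence $E_j(\pm w_i)\le a_i$ and $h_j\ge h_\infty$. By (\ref{level}), the sequence $h_j$ is nonincreasing.

Fix $p$, $s>0$ and $\varepsilon>0$. We construct a smooth function $U$ near the lift of $\bigcup C_i$ to the plane. Near each lifted vertex $q$ let $U$ be the constant $\ip pq$. Along an edge of $C_i$ of length $t$, the function has to change by $t\ip p{w_i}$. We define it there as a smooth function of arc length, constant near the ends, whose derivative is at most $|\ip p{w_i}|+\varepsilon$ in absolute value. We extend it to a thin tubular neighbourhood of the edge so that it is constant on the fibres, which are taken normal to the edge in the terrain metric.

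Making the same choices on lattice translates, we obtain a smooth function $U-\ip p\cdot$ on a neighbourhood of $\bigcup C_i$ in $\T$. Multiply it by a cutoff function equal to $1$ near the curves, and call the result $\chi\in C^\infty(\T)$. Then
$$|p+\nabla\chi(r)|_r^*\le|\ip p{w_i}|+\varepsilon\qquad\text{for all }i\text{ and all }r\in C_i .$$
It follows that the decreasing compact sets
$$\bigl\{r\in\T\mid |p+\nabla\chi(r)|_r^*-s\alpha_j(r)\ge h_\infty(p,s)+2\varepsilon\bigr\}$$
have empty intersection. So they are empty for large $j$, and Lemma~\ref{test} gives $h_j(p,s)\le h_\infty(p,s)+2\varepsilon$.
\end{proof}

Recall that the Fr\'echet distance between two curves is the infimum of the uniform distances between their nondecreasing reparametrizations.

\begin{theorem}\label{shape}
Fix any lattice $\Lambda$ and any $\varphi\in C^\infty(\T)$. Let $P$ be a monotone curve from $0$ to $v\ne0$, and let $\delta>0$. There is a positive $\alpha\in C^\infty(\T)$ for which the Fr\'echet distance between $\Gamma_v$ and $P$ is less than $\delta$. In particular, $P$ may be the graph of any continuous function $y(x)$ on $[0,l]$ with $y(0)=0$.
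\end{theorem}

\begin{proof}
Let $\ip p\cdot$ strictly increase along $P$. Approximate $P$ by an inscribed broken line. Replace each of its sides $d$ by two sides with sum $d$, whose directions are lattice directions lying close to that of $d$ and on opposite sides of it. Lattice directions are dense, so all the new directions can be chosen distinct. We may therefore assume that $P$ is a broken line with pairwise nonparallel sides $d_1,\dots,d_n$, $n\ge2$, each parallel to a vector of $\Lambda$, and that $\ip p{d_i}>0$.

Choose $b_1>\dots>b_n>0$ so small that the vectors $w_i=b_id_i/\ip p{d_i}$ satisfy $\max_r|w_i|_r<1$. Put $w_{n+1}=0$, $b_{n+1}=a_{n+1}=s_0=0$, $s_{n+1}=\infty$ and
$$s_i=s_{i-1}+\frac{\ip p{d_i}}{b_i},\qquad a_i=a_{i+1}+\frac{b_i-b_{i+1}}{s_i},\qquad i=1,\dots,n .$$
Parametrize $P$ by letting $\dot P=w_i$ on $(s_{i-1},s_i)$. We have $\ip p{w_i}=b_i$ and
$$(b_i-sa_i)-(b_{i+1}-sa_{i+1})=(b_i-b_{i+1})(1-s/s_i).$$
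So for $s\in(s_{i-1},s_i)$ the number $b_i-sa_i$ is strictly the largest of the $n+1$ numbers of this form. For the function $h_\infty$ of Lemma~\ref{net} this means that
\begin{equation}\label{hinf}
h_\infty(p,s)=b_i-sa_i,\qquad\nabla_ph_\infty(p,s)=w_i=\dot P(s),\qquad s_{i-1}<s<s_i .
\end{equation}

Take the prices $\alpha_j$ from Lemma~\ref{net}. Let $I_j$ and $G_j$ be the corresponding functions (\ref{I}) and (\ref{gap}), and let $\Gamma_j$ be the corresponding limit road to $v$. By minimality and (\ref{hinf}),
\begin{equation}\label{upper}
I_j(\Gamma_j)\le I_j(P)\le\sum_{i=1}^n\int_{s_{i-1}}^{s_i}sa_i\,ds=\ip pv-\int_0^\infty h_\infty(p,s)\,ds .
\end{equation}
Substituting this into (\ref{I}) and using dominated convergence, we find
$$\int_0^\infty G_j(p,\dot\Gamma_j(s),s)\,ds\le\int_0^\infty\bigl(h_j(p,s)-h_\infty(p,s)\bigr)\,ds\longrightarrow0 .$$
Along a subsequence, the nonnegative integrand on the left tends to zero almost everywhere. For every $q\in\R^2$, inequality (\ref{gap}) gives
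$$h_j(q,s)\ge h_j(p,s)+\ip{q-p}{\dot\Gamma_j(s)}-G_j(p,\dot\Gamma_j(s),s).$$
Hence, for almost every $s$, all limit points of the bounded sequence $\dot\Gamma_j(s)$ belong to $\partial_ph_\infty(p,s)$. By (\ref{hinf}), $\dot\Gamma_j\to\dot P$ almost everywhere.

By (\ref{sub}), $E_j(\dot\Gamma_j)\ge\min\alpha_1$ until $\Gamma_j$ stops. So (\ref{upper}) bounds the stopping times uniformly in $j$. Since $|\dot\Gamma_j|\le1$, we conclude that $\Gamma_j\to P$ uniformly along the subsequence. It remains to take $\alpha=\alpha_j$ with a large $j$ from this subsequence.
\end{proof}

\section{Examples}

Both examples are on flat terrain, and all computations are exact.

\begin{example}
Take the prices of \cite[Example~1]{AG}, with an arbitrary constant $\mu>0$ added to make the delivery price positive:
$$\alpha=\mu+\cos^25x\,\cos^2y,\qquad\beta=1+\sin5x\,\sin y .$$
We move the end point $(1,1)$ of that example to $(R,R)$, so $\theta=\pi/4$.

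The frequencies of $\alpha$ are $\pm(10,0)$ and $\pm(0,2)$, with coefficients $1/8$, and $\pm(10,2)$ and $\pm(10,-2)$, with coefficients $1/16$. A sum of at most four of them has the form $(10i,2j)$ with $|i|,|j|\le4$. It is orthogonal to $(1,1)$ only if $j=-5i$, that is, only if it is zero. So $\theta$ is $4$-regular. For the four pairs of frequencies, $T_k$ equals $-1$, $1$, $-2/3$ and $-3/2$ respectively. The first two pairs cancel in the formula for $K$, and
$$K(\pi/4)=-\frac{2}{256}\Bigl(\frac{26}{27}+\frac{39}{8}\Bigr)=-\frac{1261}{27648}\ne0 .$$
By Theorem~\ref{main} and Corollary~\ref{bellman}, the optimal road to $(R,R)$ moves away from the diagonal to a distance of order $R$.
\end{example}

\begin{example}
To see the size of the effect, consider the striped landscape
$$\alpha(x,y)=\sqrt{1+4\kappa^2\sin^4x},\qquad\kappa>0 .$$
Let $p_1,p_2>0$. Suppose that a number $c>0$ satisfies $c+s>p_2$ and
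\begin{equation}\label{strip}
\frac1\pi\int_0^\pi\sqrt{(c+s\alpha)^2-p_2^2}\,dx=p_1 .
\end{equation}
Lemma~\ref{test}, applied to the periodic function $\chi(x)$ with $p_1+\chi'=\sqrt{(c+s\alpha)^2-p_2^2}$, gives $h(p,s)=c$. Implicit differentiation of (\ref{strip}) then gives the slope of $\Gamma^p$:
$$\frac{dy}{dx}=\frac1\pi\int_0^\pi\frac{p_2\,dx}{\sqrt{(c+s\alpha)^2-p_2^2}} .$$

Take $p=(\kappa,1)$ and $0<s<1$. At $c=1-s$ the left-hand side of (\ref{strip}) is smaller than the mean of $\sqrt{\alpha^2-1}=2\kappa\sin^2x$, which equals $\kappa$. So (\ref{strip}) has a unique root $c>1-s$, and this root tends to zero as $s\to1$. Thus $L_p=1$, and by Fatou's lemma the slope tends to infinity as $s\to1$.

The limit road leaves the base in the direction $(\kappa,1)$ and arrives parallel to the stripes, having turned through the angle $\arctan\kappa$. For $\kappa=1$ the price varies by the factor $\sqrt5$ and the turn is $45^\circ$. For $\kappa=1/10$ the price varies by less than $2\%$, and the turn still exceeds $5^\circ$.
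\end{example}

\section{Conclusion}

On a smooth periodic landscape with a positive delivery price, long optimal roads have a definite limit shape (Theorem~\ref{conv}). On flat terrain there is a dichotomy. Either the delivery price is constant and all limit roads are straight, or the straight directions form a set of Hausdorff dimension zero (Theorem~\ref{main}). On any periodic relief these directions are nowhere dense for a generic price (Theorem~\ref{generic}), and limit roads are dense among monotone curves (Theorem~\ref{shape}).

These results bear on computation. Replacing the periodic data by constants always produces a straight road, and so misses the bending. By Corollary~\ref{bellman}, on flat terrain and in a curved direction, a search confined to a corridor of width $o(R)$ around the chord loses a fixed fraction of the cost. The same corollary shows that, on flat terrain with a nonconstant delivery price, a single tree of roads from the base cannot be asymptotically optimal for all distant points.

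Two questions remain open. We do not know whether $\Sigma$ is finite for every smooth nonconstant price on flat terrain, or whether it has measure zero for a generic price on an arbitrary periodic relief.

\end{document}
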